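Claude

*Autonomous unpublished manuscript*

Research Article

# Thresholds and Lower Bounds for Finite Termination in Nonconvex Constrained Optimization

We bound the number of oracle calls needed to reach an exact solution when a nonconvex function with $L$-Lipschitz gradient is minimized over a known compact convex set in $\mathbf R^n$. The stationary points are assumed to form a convex set of global minimizers at distance at most $R$ from a given feasible point. We consider first-order weak sharpness, nondegeneracy, and linear growth, each with modulus $\alpha$, and prove that their thresholds for $\kappa=LR/\alpha$ are exactly $1$, $\sqrt2$, and $2$. Below the threshold, a number of gradient evaluations independent of $n$ suffices, and at the threshold $O(n\log n)$ suffice. Above it, every randomized method with a local oracle needs $e^{\Omega(n)}$ calls in the worst case. Under either of the first two conditions, for $n\ge3$ and $\kappa\ge1$, the worst-case number of calls lies between $(c\kappa)^{n-1}$ and $(C\kappa)^{n-1}$ with absolute constants $c,C>0$.

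## 1. Introduction

We study the problem

$$\min\{f(x)\mid x\in S\},\tag{NP}$$

where $S\subset\mathbf R^n$ is compact and convex and $f:\mathbf R^n\to\mathbf R$ has an $L$-Lipschitz gradient but need not be convex.

An iterative method can reach a sufficiently sharp solution in finitely many steps. For convex problems with weak sharp minima, Burke and Ferris [1] characterized finite termination by the convergence of the projected gradients to zero, and Zhou and Wang [2] removed their auxiliary hypotheses. Zhao, Song, and Liu [3] extended the criterion to nonconvex objectives. In particular, it holds for bounded feasible sequences if the stationary set is nondegenerate, or if it is convex and satisfies a first-order weak sharpness condition [3, Corollaries 18 and 31]. These theorems do not say how many steps are needed. We ask how far they can be made quantitative.

Bounds on the time needed to identify active constraints are known under strong convexity; see, for example, [4]. Without convexity, Davis, Drusvyatskiy, MacPhee, and Paquette [5] showed that linear growth with modulus $\alpha$ excludes other stationary points at distance less than $2\alpha/L$ from the solution set, and they derived local convergence rates.

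Known lower bounds address different questions. Those for approximate stationarity [6, 7] and for gradient dominated functions [8, 9] are polynomial in the problem parameters. The classical exponential bounds for global minimization [10] allow nonoptimal stationary points. The closest result is that of Kornowski and Shamir [11], who proved that approaching an approximately stationary point of a nonsmooth Lipschitz function takes exponentially many queries. None of these results determines how much sharpness removes the dependence on dimension.

Assume that the stationary points form a convex set of global minimizers at distance at most $R$ from a given feasible point. Let $\kappa=LR/\alpha$, where $\alpha$ is the modulus in one of the three conditions discussed in [3]. We regard $S$ as known and count only calls to the oracle for $f$. Our main results are the following.

(1) For fixed $\kappa$, the worst-case number of calls is polynomially bounded in $n$ if and only if $\kappa\le1$ under first-order weak sharpness, $\kappa\le\sqrt2$ under nondegeneracy, and $\kappa\le2$ under linear growth. It is bounded strictly below these values and exponential above them.

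(2) Under either of the first two conditions, the number of calls has exact order $\kappa^{n-1}$ as $\kappa\to\infty$, in each fixed dimension $n\ge3$.

The lower bounds allow randomization, infeasible queries, and derivatives of every order. All the hard problems satisfy the hypotheses of [3], so the gradient projection method terminates finitely on each of them.

The upper bounds for $\kappa<1$ and $\kappa<2$ are quantitative forms of arguments in [1] and [5]. The bound up to $\sqrt2$ comes from applying Rankin's packing argument [12] to normal cones. The lower bounds draw on the hidden valleys of Vavasis [13] and the hidden conical channel of [11].

Section 2 fixes the problem classes and the oracle model. Section 3 gives the upper bounds, and Section 4 gives the lower bounds.

## 2. Definitions and Notation

Norms are Euclidean, $\mathbf B$ is the closed unit ball, $e_1,\dots,e_n$ is the standard basis, and $t_+=\max\{t,0\}$. For a closed convex set $A$, we write $P(x\mid A)$ for the projection, $T_A(x)$ and $N_A(x)$ for the tangent and normal cones, and $A^\circ$ for the polar cone. The stationary set of (NP) is $\bar S=\{x\in S\mid-\nabla f(x)\in N_S(x)\}$. The optimal set and optimal value are $S^*$ and $f^*$.

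**Definition 1.** An *instance* consists of a problem (NP) for which $\bar S=S^*$ is convex, a point $x_0\in S$, and positive numbers $L,R,\alpha$, where $\nabla f$ is $L$-Lipschitz and $\operatorname{dist}(x_0,S^*)\le R$. It is *first-order weak sharp* if

$$-\nabla f(\bar x)+\alpha\mathbf B\subset\bigcap_{z\in S^*}[T_S(z)\cap N_{S^*}(z)]^\circ,\quad\forall\bar x\in S^*,\tag{W}$$

it is *nondegenerate* if

$$-\nabla f(\bar x)+\alpha\mathbf B\subset N_S(\bar x),\quad\forall\bar x\in S^*,\tag{N}$$

and it has *linear growth* if

$$f(x)-f^*\ge\alpha\operatorname{dist}(x,S^*),\quad\forall x\in S.\tag{G}$$

These are conditions (72), (43), and (11) of [3], with explicit moduli.

**Definition 2.** A *method* knows the data $S,x_0,L,R,\alpha$ and chooses query points in $\mathbf R^n$ adaptively, possibly at random. At each query it receives the germ of $f$, and hence all derivatives that exist there. For $X\in\{\mathrm W,\mathrm N,\mathrm G\}$, let $Q_n^X(\kappa)$ be the least $T$ for which some method has the following property: on every instance in $\mathbf R^n$ satisfying $(X)$ and $LR/\alpha\le\kappa$, one of its first $T$ queries lies in $S^*$ with probability at least $1/2$.

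Since $\bar S=S^*$, a method can recognize such a query and stop. We put

$$\kappa_{\mathrm W}=1,\qquad\kappa_{\mathrm N}=\sqrt2,\qquad\kappa_{\mathrm G}=2.$$

**Lemma 3.** *For an instance, condition (W) is equivalent to*

$$\langle\nabla f(\bar x),x-P(x\mid S^*)\rangle\ge\alpha\operatorname{dist}(x,S^*),\quad\forall x\in S,\ \bar x\in S^*.\tag{1}$$

*Condition (N) holds if and only if (W) holds and $S^*$ is a singleton. In particular, $Q_n^{\mathrm N}\le Q_n^{\mathrm W}$.*

*Proof.* Condition (W) says that $\langle\nabla f(\bar x),d\rangle\ge\alpha\|d\|$ for $z\in S^*$ and $d\in T_S(z)\cap N_{S^*}(z)$. Taking $z=P(x\mid S^*)$ and $d=x-z$ gives (1).

Conversely, given such $z$ and $d$, choose $x_k=z+t_kd+o(t_k)\in S$ with $t_k\downarrow0$. Since $P(z+t_kd\mid S^*)=z$, we have $P(x_k\mid S^*)=z+o(t_k)$. Apply (1) to $x_k$, divide by $t_k$, and pass to the limit.

For a singleton $S^*$, the two conditions coincide. Finally, (N) gives $\langle\nabla f(\bar x),x-\bar x\rangle\ge\alpha\|x-\bar x\|$ on $S$. The left side vanishes for $x\in S^*$, because $f$ is constant on that convex set. Hence $S^*=\{\bar x\}$. □

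## 3. Upper Bounds

The methods in this section are deterministic and use only gradients at feasible points. By rescaling $x$ and $f$, we may assume that $L=\alpha=1$ and $R=\kappa$. Put $q_0=\nabla f(x_0)$ and $p=\nabla f(P(x_0\mid S^*))$, so that $\|p-q_0\|\le\kappa$.

### 3.1. First-Order Conditions

**Theorem 4.** *One has $Q_n^{\mathrm W}(\kappa)\le2$ for $\kappa<1$, and $Q_n^{\mathrm W}(\kappa)\le1+2n(2\kappa+1)^{n-1}$ for $\kappa\ge1$.*

*Proof.* Suppose that $\|q-\lambda p\|<1$ for some $\lambda\ge1$, and let $x$ minimize $\langle q,\cdot\rangle$ over $S$. By (1),

$$0\ge\langle q,x-P(x\mid S^*)\rangle\ge(\lambda-\|q-\lambda p\|)\operatorname{dist}(x,S^*),$$

so $x\in S^*$. When $\kappa<1$, we may take $q=q_0$.

Let $\kappa\ge1$. If $p=0$, then (1) gives $S=S^*$. Otherwise the ray $\{\lambda p\mid\lambda\ge1\}$ meets the sphere of radius $\kappa$ about $q_0$. It therefore suffices to try every $q$ in a maximal subset of this sphere with mutual distances at least $1$. Comparing volumes bounds the size of that subset by $(2\kappa+1)^n-(2\kappa-1)^n\le2n(2\kappa+1)^{n-1}$. □

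**Theorem 5.** *One has $Q_n^{\mathrm N}(\kappa)\le1+2/(2-\kappa^2)$ for $\kappa<\sqrt2$, and $Q_n^{\mathrm N}(\sqrt2)\le2n+1$.*

*Proof.* Call $v\in S$ a candidate if $-p_v+\mathbf B\subset N_S(v)$ for some $p_v\in q_0+\kappa\mathbf B$. The solution is a candidate. The method queries $x_0$ and then all candidates.

For distinct candidates $v,v'$, adding the two normal cone inequalities gives $\langle p_v-p_{v'},v'-v\rangle\ge2\|v'-v\|$. Thus $\|p_v-p_{v'}\|\ge2$. For any $M$ candidates, summing over unordered pairs gives

$$2M(M-1)\le\sum_{\{v,v'\}}\|p_v-p_{v'}\|^2\le M\sum_v\|p_v-q_0\|^2\le M^2\kappa^2.$$

This proves the first bound. If $\kappa=\sqrt2$ and $M\ge2$, the vectors $p_v-q_0$ are nonzero and have pairwise nonpositive inner products. There are at most $2n$ such vectors in $\mathbf R^n$ [12]. □

Gradient projection with unit step has no such bound for any $\kappa>1$. For example, take $S=[0,\kappa]$, $x_0=0$, and $f(x)=-\frac12(x-\kappa+1)_+^2-\eta x$. The method needs at least $(\kappa-1)/\eta$ steps, and $\eta>0$ is arbitrary.

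### 3.2. Linear Growth

**Theorem 6.** *There is an absolute constant $C$ such that $Q_n^{\mathrm G}(\kappa)\le C\log(4/(2-\kappa))$ for $\kappa<2$.*

*Proof.* Iterate $x^+=P(x-\nabla f(x)\mid S)$. Let $z=P(x\mid S^*)$, and let $d,d^+$ be the distances from $x,x^+$ to $S^*$. The point $x^+$ minimizes over $S$ the strongly convex function

$$y\mapsto f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2,$$

which lies between $f(y)$ and $f(y)+\|y-x\|^2$. Hence

$$f(x^+)-f^*+\tfrac12\|x^+-z\|^2\le d^2.\tag{2}$$

By (G), $d^+\le\psi(d):=\sqrt{1+2d^2}-1$. The function $\psi$ is convex, with $\psi(0)=0$, $\psi(1)<3/4$, and $\psi(2)=2$. Therefore $2-d^+\ge\frac54(2-d)$ for $1\le d<2$, and $d^+\le\frac34d$ for $d\le1$. After $O(\log(4/(2-\kappa)))$ steps we have $d\le1/6$.

At that stage, (2) gives $\|x^+-x\|\le(1+\sqrt2)d$. With $z^+=P(x^+\mid S^*)$, condition (G), smoothness, and the projection inequality yield

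$$d^+-\tfrac12(d^+)^2\le\langle\nabla f(x^+),x^+-z^+\rangle\le2\|x^+-x\|d^+\le5d\,d^+.$$

Since $d^+\le d\le1/6$, this forces $d^+=0$. □

If $f$ is convex, then (W) implies (G), and the right side of (2) improves to $d^2/2$. The same proof then gives termination in $O(1+\kappa)$ steps for every $\kappa$. Thus the thresholds are caused by nonconvexity.

**Corollary 7.** *For $n\ge2$ and $X\in\{\mathrm W,\mathrm N,\mathrm G\}$, one has $Q_n^X(\kappa_X)=O(n\log n)$ and $Q_n^X(\kappa)=O((1+4\kappa)^n)$, with absolute implied constants.*

*Proof.* Cover $x_0+\kappa\mathbf B$ by balls of radius $\kappa'<\kappa_X$, and project their centers onto $S$. One projected center is within $\kappa'$ of $S^*$. Run the corresponding method above from each projected center for its prescribed number of steps.

For $\kappa'=1/2$, at most $(1+4\kappa)^n$ balls are needed. For $\kappa'=\kappa\sqrt{1-1/n}$, the $2n$ centers $x_0\pm\kappa e_j/\sqrt n$ suffice. Indeed, a point at distance $s\le\kappa$ from $x_0$ has squared distance at most $s^2-2s\kappa/n+\kappa^2/n\le\kappa^2(1-1/n)$ from one of them. This proves the threshold bound for (W) and (G). For (N), use Theorem 5. □

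## 4. Lower Bounds

### 4.1. Hidden Channels

A small well can be hidden in a flat region, but the flat region consists of stationary points. We remove them by a perturbation that does not reveal the position of the well.

Let $y\in\mathbf R^d$ consist of the first $d$ coordinates of $x$, where $2\le d\le n$. Write $r=\|y\|$ and $\hat y=y/r$. Fix $r_0>0$ and a smooth nondecreasing function $\zeta$ that equals $0$ on $[0,r_0/2]$ and $1$ on $[r_0,\infty)$. For $0<\delta<1/2$, put

$$h(c)=1-2\delta^{-3}(c-1+\delta)_+^3.$$

This function is concave and $C^2$. It equals $1$ for $c\le1-\delta$, has negative derivative for $c>1-\delta$, and satisfies $h(1)=-1$.

Let $\gamma(r)$ be a smooth path on the unit sphere of $\mathbf R^d$ that equals $e_1$ for $r\le r_0$ and is constant for large $r$. Define

$$g_\gamma(y)=r\big[\zeta(r)h(c)-(1-\zeta(r))c\big],\qquad c=\langle\hat y,\gamma(r)\rangle,\tag{3}$$

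with $g_\gamma(0)=0$. The *channel* is the set $\{r\ge r_0,\ c\ge1-\delta\}$. Outside it, $g_\gamma(y)=r$ whenever $r\ge r_0$.

**Lemma 8.** *The function $g_\gamma$ is $C^2$, has bounded first and second derivatives, and has no critical point.*

*Proof.* Near the origin $g_\gamma(y)=-y_1$, and for large $r$ it is homogeneous of degree one. This gives the regularity statements and excludes the origin.

The component of the gradient tangent to the sphere through $y$ is $[\zeta h'(c)-(1-\zeta)](\gamma-c\hat y)$. It vanishes in only two cases. If $\hat y=\pm\gamma(r)$, then $\partial_rc=0$ and the bracket in (3) equals $\mp1$ for every value of $\zeta$, so $\partial_rg_\gamma=\mp1$. If $\zeta(r)=1$ and $c\le1-\delta$, then $\zeta'(r)=h'(c)=0$, so $\partial_rg_\gamma=1$. □

Now suppose that $M$ targets are given, each consisting of a unit vector $u_i$ and a bounded open interval $J_i\subset(2r_0,\infty)$. Put $K=12\cdot2^M$ and fix:

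- $K$ disjoint compact intervals of positive length in $(r_0,2r_0)$;
- $K$ such intervals in each $J_i$;
- $K$ distinct unit vectors $w$ within distance $1/10$ of $e_1$.

Take $\delta$ small enough that the $K$ caps $\{\hat y\mid\langle\hat y,w\rangle\ge1-\delta\}$ are disjoint.

For target $i$, a label $\omega\in\{1,\dots,K\}^3$ selects an interval $I\subset(r_0,2r_0)$, an interval $I'\subset J_i$, and a vector $w$. Let $\gamma$ turn from $e_1$ to $w$ during $I$ and from $w$ to $u_i$ during $I'$, along shortest arcs, and let it be constant elsewhere. Denote the resulting function (3) by $g_{i,\omega}$, and put

$$D_{i,\omega}=\{x\mid r\in I\cup I'\}\cup\{x\mid r\ge r_0,\ \langle\hat y,w\rangle\ge1-\delta\}.$$

We write $g_0$ for the function (3) with $\gamma\equiv e_1$.

**Lemma 9.** *Let $f_{i,\omega}$ be the objectives of instances with common data, satisfying $(X)$ and $LR/\alpha\le\kappa$. Let $Z_1,\dots,Z_M\subset\mathbf R^n$ and $k\ge1$ satisfy the following conditions:*

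*(i) $Z_i$ contains the solution set of every $f_{i,\omega}$, and each point lies in at most $k$ of the sets $Z_i$;*

*(ii) at $x\notin Z_i\cup D_{i,\omega}$, the germ of $f_{i,\omega}$ depends only on $x$ and on whether $r<\min I$.*

*Then $Q_n^X(\kappa)\ge M/(4k)$.*

*Proof.* Let $T<M/(4k)$, and choose $i$ and $\omega$ uniformly and independently. First consider a deterministic method, extended arbitrarily to inconsistent sequences of answers.

Define a reference run by answering every query with the germ prescribed by (ii), using a fixed default if none is prescribed. This run depends only on $I$. It is therefore independent of $i$, and its first $T$ queries meet $Z_i$ with probability at most $kT/M<1/4$.

Each reference query has at most two possible answers. Hence the first $T$ queries of all reference runs lie in one fixed set of fewer than $2^T$ points. A fixed point belongs to $D_{i,\omega}$ with probability at most $3/K$. Thus these queries meet $D_{i,\omega}$ with probability at most $3\cdot2^T/K\le1/4$.

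If neither event occurs, induction shows that the true run agrees with the reference run for $T$ queries and misses the solution set. The success probability is therefore less than $1/2$. For a randomized method, condition on its random choices and average. Some pair $(i,\omega)$ then has success probability less than $1/2$. □

From now on, $\xi$ is a fixed smooth nonincreasing function that equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$.

### 4.2. The Three Thresholds

Here $d=n\ge2$, so $y=x$. Let $0<\tau\le1/100$ and $M=\lfloor e^{n\tau^2/8}\rfloor$. We start with a standard random coding estimate.

**Lemma 10.** *There are unit vectors $u_1,\dots,u_M$ such that $|\langle u_i,u_j\rangle|\le\tau$ for $i\ne j$, and each unit vector has inner product at least $\tau$ with at most $3/\tau^2$ of them.*

*Proof.* We may assume $M\ge2$. Choose the $u_i$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, the first property fails with probability at most $M^2e^{-n\tau^2/2}\le1/4$.

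Put $k=\lceil3/\tau^2\rceil$. If the second property fails, some $k$ of the vectors have a sum of norm at least $k\tau$. Let $Y$ be a sum of $k$ independent signs divided by $\sqrt k$, and let $\Gamma$ be an independent standard normal variable. Then

$$\mathbf Ee^{Y^2/4}=\mathbf Ee^{\Gamma Y/\sqrt2}\le\mathbf Ee^{\Gamma^2/4}=\sqrt2.$$

By Markov's inequality, a given $k$-set has such a sum with probability at most $2^{n/2}e^{-nk\tau^2/4}\le e^{-nk\tau^2/8}\le M^{-k}$. The union bound over $k$-sets is at most $1/k!<1/2$. □

Let $\rho\ge1$ satisfy $\beta:=2\tau\rho<1/2$. Let $S$ be a compact convex set with

$$0\in\operatorname{int}S,\qquad S\subset\rho\mathbf B,\qquad u_i\in S,\qquad\max_{x\in S}\langle u_i,x\rangle=1\quad(1\le i\le M).\tag{4}$$

Put $E_i=\{x\in S\mid\langle u_i,x\rangle=1\}$. Choose $r_0$ with $4r_0\mathbf B\subset S\cap\tau\mathbf B$, and take $J_i=(2r_0,3r_0)$. Define

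$$\varphi(r)=\begin{cases}2\rho,&r\le\rho,\\2\rho+(r-\rho)^2/(4\rho),&\rho\le r\le3\rho,\\r,&r\ge3\rho,\end{cases}$$

$$\ell_i(x)=\langle u_i,x\rangle-\tau\varphi(r),\qquad C_i=\operatorname{conv}(\tau\mathbf B\cup\{u_i\}).$$

For $\nu\in\{0,1\}$ and $\eta>0$, set

$$f_{i,\omega}=-\tfrac12(\ell_i)_+^2+\tfrac\nu2\operatorname{dist}(\cdot,C_i)^2+\eta\,\xi(\ell_i)\,(2+\arctan g_{i,\omega}).\tag{5}$$

**Lemma 11.** *Assume that $\nu=0$, or that $E_i=\{u_i\}$ for all $i$. For sufficiently small $\eta$, the following statements hold for all $i,\omega$:*

*(a) $\nabla f_{i,\omega}$ is $(1+3\tau)$-Lipschitz;*

*(b) $\bar S=S^*=E_i$, and $\nabla f_{i,\omega}=-(1-\beta)u_i$ on $E_i$;*

*(c) conditions (i) and (ii) of Lemma 9 hold with $k=3/\tau^2$.*

*Proof.* (a) We have $\varphi(r)\ge r$ and $0\le\varphi'\le1$. Almost everywhere, the Hessian of $\varphi(\|x\|)$ has eigenvalues in $[0,3/(2r)]$. Since $\ell_i\le r$ and $\|\nabla\ell_i\|\le1+\tau$, the Hessian of the first term of (5) has eigenvalues in $[-(1+\tau)^2,3\tau/2]$. Those of the second term lie in $[0,1]$. Their sum therefore has a gradient with Lipschitz constant $(1+\tau)^2<1+3\tau$. By Lemma 8, the coefficient of $\eta$ has a Lipschitz gradient. There are finitely many pairs $(i,\omega)$, so one small $\eta$ serves for all.

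(b) We omit the indices. Points with $r\le3r_0$ are interior to $S$, and there $\nabla f=\eta\nabla g/(1+g^2)\ne0$.

Let $x\in S$ with $r>3r_0$. Then $\nabla\ell=u$ and

$$\nabla g=(h(c)-ch'(c))\hat x+h'(c)u,$$

where $h'(c)\le0$ and, by concavity, $h(c)-ch'(c)\ge h(0)=1$. The set $C$ is the union of the balls $\theta u+(1-\theta)\tau\mathbf B$ over $\theta\in[0,1]$. Hence $x-P(x\mid C)$ is a nonnegative multiple of $x-\theta u$ for some such $\theta$. Differentiating (5) now gives

$$\nabla f(x)=Ax-Bu,\qquad A,B\ge0.$$

Here $A>0$ if $\ell(x)\le0$, and $B>0$ if $\ell(x)>0$.

Suppose that $x$ is stationary. If $A=0$, then $u\in N_S(x)$, so $x\in E$. If $A>0$, then (4) gives

$$x=P((B/A)u\mid S)=\min\{B/A,1\}\,u.$$

For $3r_0<t<1$, however,

$$f(tu)=-\tfrac12(t-\beta)_+^2+\eta\,\xi(t-\beta)(2-\arctan t)$$

has negative derivative. Thus $x=u\in E$, and we have shown $\bar S\subset E$.

On $E$, the function $f$ is constant and its gradient is $-(1-\beta)u$. Since $S^*$ is a nonempty subset of $\bar S$, assertion (b) follows.

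(c) Let $Z_i=\{x\mid r\ge r_0,\ \langle\hat x,u_i\rangle\ge\tau\}$. Outside this closed set, $\ell_i<0$. Hence $E_i\subset Z_i$, and Lemma 10 gives (i).

Outside $Z_i$ we also have $\operatorname{dist}(x,C_i)=(r-\tau)_+$. Indeed, if $r>\tau$ there, then $\langle\hat x,\cdot\rangle\le\tau$ on $C_i$, so the projection is $\tau\hat x$. Finally, near a point outside $Z_i\cup D_{i,\omega}$, the function $g_{i,\omega}$ equals $g_0$ if $r<\min I$ and equals $r$ otherwise. This gives (ii). □

**Theorem 12.** *There is an absolute constant $c>0$ such that, for $n\ge2$ and $0<\varepsilon\le1$,*

$$Q_n^{\mathrm N}(\sqrt2+\varepsilon)\ge c\varepsilon^2e^{c\varepsilon^2n},\qquad Q_n^{\mathrm G}(2+\varepsilon)\ge c\varepsilon^2e^{c\varepsilon^2n},\qquad Q_n^{\mathrm W}(1+\varepsilon)\ge c\varepsilon^3e^{c\varepsilon^3n}.$$

*The first two bounds hold already on polytopes, for objectives whose only stationary point is nondegenerate. The third holds on the intersection of a ball with a polyhedron.*

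*Proof.* We use (5) with $x_0=0$, $R=1$, and $L=1+3\tau$. In each case it remains to choose $S$ and compute $\alpha$.

*Nondegeneracy.* Take $\rho=1$, $\nu=0$, and

$$S=\operatorname{conv}\{u_1,\dots,u_M,\pm\tau e_1,\dots,\pm\tau e_n\}.$$

Then (4) holds. With $\mu=\sqrt{(1-\tau)/2}$, we claim that

$$1-\langle u_i,x\rangle\ge\mu\|x-u_i\|,\quad\forall x\in S.\tag{6}$$

At $x=u_j$, this follows from $\|u_j-u_i\|^2=2(1-\langle u_i,u_j\rangle)$. At $x=\pm\tau e_j$, it follows from $1-\tau\ge\mu(1+\tau)$. Convexity extends it to $S$. Therefore $E_i=\{u_i\}$, and (N) holds with $\alpha=(1-2\tau)\mu$. Thus $LR/\alpha=\sqrt2+O(\tau)$.

*Linear growth.* Keep $S$ and $\rho$, and take $\nu=1$. The solution remains nondegenerate. For $x\in S$, let $s=1-\langle u_i,x\rangle$, let $b$ be the distance from $x$ to the line $\mathbf Ru_i$, and let $\Delta=\|x-u_i\|=\sqrt{s^2+b^2}$. Then $0\le s\le1+\tau$ and $b\le1$. The last term of (5) is nonnegative and vanishes at $u_i$, so

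$$f(x)-f^*\ge\tfrac12(b-\tau)_+^2+\tfrac12\big[(1-2\tau)^2-(1-2\tau-s)_+^2\big].\tag{7}$$

If $s\le1/2$, then by (6) the right side is at least $(\frac34-2\tau)s\ge(\frac34-2\tau)\mu\Delta\ge\Delta/2$.

If $s\ge1/2$, then $1/2\le\Delta\le s+b^2$. Using $(b-\tau)_+^2\ge b^2-2\tau$ and $(1-2\tau-s)_+^2\le1-s+\tau$ in (7), we obtain

$$f(x)-f^*\ge\tfrac12(s+b^2-7\tau)\ge(\tfrac12-7\tau)\Delta.$$

Hence (G) holds with $\alpha=\frac12-7\tau$, and $LR/\alpha=2+O(\tau)$.

*First-order weak sharpness.* Put $\lambda=\tau^{2/3}$, $\rho=\lambda^{-1/2}$, and $\nu=0$. Then $\beta=2\lambda<1/10$. The set

$$S=\{x\in\rho\mathbf B\mid\langle u_j,x\rangle\le1,\ 1\le j\le M\}$$

satisfies (4). Given $x\in S$, define

$$s=1-\langle u_i,x\rangle,\qquad\theta=\frac s{1-\lambda},\qquad x'=\frac{x+\theta u_i}{1+\lambda\theta}.$$

Then $\langle u_i,x'\rangle=1$, and $\langle u_j,x'\rangle\le1$ for $j\ne i$ because $\tau\le\lambda$. Moreover,

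$$\rho^2(1+\lambda\theta)^2-\|x+\theta u_i\|^2\ge2\theta s-(1-\lambda)\theta^2=\theta s\ge0.$$

Thus $x'\in E_i$. The vector $x'-x$ has component $s$ along $u_i$ and an orthogonal component of norm at most $\lambda\theta\rho$. Consequently,

$$\operatorname{dist}(x,E_i)\le s\sqrt{1+\lambda/(1-\lambda)^2}\le(1+\lambda)s.$$

By Lemma 11(b), the left side of (1) equals $(1-2\lambda)s$. Hence (W) holds with $\alpha=(1-2\lambda)/(1+\lambda)$, and $LR/\alpha=1+O(\tau^{2/3})$.

In all three cases, Lemma 9 gives the lower bound $M\tau^2/12\ge\tau^2e^{n\tau^2/8}/24$. Take $\tau$ to be a small absolute multiple of $\varepsilon$ in the first two cases, and of $\varepsilon^{3/2}$ in the third. □

Together with Section 3, this determines the thresholds.

**Corollary 13.** *Fix $X\in\{\mathrm W,\mathrm N,\mathrm G\}$ and $\kappa>0$. As $n\to\infty$,*

$$Q_n^X(\kappa)=\begin{cases}O(1),&\kappa<\kappa_X,\\O(n\log n),&\kappa=\kappa_X,\\e^{\Theta(n)},&\kappa>\kappa_X.\end{cases}$$

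### 4.3. Large Condition Numbers

We finally show that the exhaustive search of Theorem 4 has the optimal order in $\kappa$. The possible solutions will be conical points of a convex graph. They lie on the slopes of concentric ridges of the objective, so they are not stationary until a well is added at one of them.

Let $n\ge3$, $d=n-1$, and $x=(y,z)$. Fix nonnegative smooth functions $a,\tilde a,b,\sigma$ on $\mathbf R$ with the following properties:

- $a$ is supported in $[3,10]$, with $a'\ge0$ on $[3,8]$ and $a'=1$ on $[5,7]$;
- $\tilde a$ is positive exactly on $(8,10)$;
- $b$ is positive exactly on $(2,8)$, with $b'>a'$ on $(2,6)$ and $b'\le a'$ on $[6,8]$;
- $\sigma$ is nonincreasing, equals $1$ on $(-\infty,2/5]$, and equals $0$ on $[1/2,\infty)$.

Let $m\ge100$ be an integer. There is a set $U$ of at least $(m/60)^{d-1}$ unit vectors with first coordinates in $[1/10,3/10]$ and mutual distances at least $3/m$. To obtain it, fix a unit vector $u^0$ with first coordinate $1/5$. Take a maximal $3/m$-separated subset of the ball of radius $1/20$ in $(u^0)^\perp$, and lift it to the hemisphere centered at $u^0$.

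The targets are the pairs $i=(j,u)$ with $j\in\{m,\dots,2m-1\}$ and $u\in U$, so $M=m|U|$. Put

$$u_i=u,\qquad J_i=(10j,10j+1),\qquad v_i=(10j+6)u,$$

$$Z_i=\{(y,z)\mid10j\le r\le10j+9,\ \|\hat y-u\|\le1/m\}.$$

The sets $Z_i$ are disjoint, and $Z_i$ contains $(v_i+\frac12\mathbf B)\times\mathbf R$. In Section 4.1, take $r_0=1/4$ and $\sqrt{2\delta}<1/m$. Define

$$\begin{aligned}
\Psi(y)&=\sum_{l=m}^{2m-1}\Big[\sigma(\hat y_1)\,a(r-10l)+(\tfrac12-\hat y_1)_+^3\,\tilde a(r-10l)\Big],\\
V_i(y)&=b(r-10j)\,(1-m^2\|\hat y-u\|^2)_+^3,\\
\tilde g_{i,\omega}(y)&=r+\xi(r-10j-3)\,(g_{i,\omega}(y)-r),\\
\Pi(y)&=-\tfrac12\sum_{i'}(\tfrac12-\|y-v_{i'}\|)_+^2,\qquad H(y)=\tfrac12r^2+\Pi(y).
\end{aligned}$$

Near the ball $v_i+\frac12\mathbf B$, the function $H$ is an affine function plus $\frac12t^2-\frac12(\frac12-t)_+^2$, where $t=\|y-v_i\|$. The latter expression is convex and increasing in $t$, with slope $1/2$ at $0$. Hence $H$ is locally convex, and therefore convex, and

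$$H(y)\ge H(v_i)+\langle v_i,y-v_i\rangle+\tfrac12\|y-v_i\|.\tag{8}$$

Let $\Omega=\{y\mid r\le21m,\ y_1\ge-1\}$, and set

$$\begin{aligned}
S&=\{(y,z)\mid y\in\Omega,\ H(y)\le mz\le250m^2\},\\
f_{i,\omega}(y,z)&=mz-\tfrac12r^2+\Psi(y)-V_i(y)+\eta\,\tilde g_{i,\omega}(y).
\end{aligned}\tag{9}$$

The set $S$ is compact and convex. It contains the origin and the whole graph of $H/m$ over $\Omega$.

**Lemma 14.** *For sufficiently small $\eta>0$ and all $i,\omega$, the only stationary point of (9) is $x^*=(v_i,H(v_i)/m)$. It satisfies (N) with $\alpha=1/100$.*

*Proof.* Above the graph of $H/m$, lowering $z$ is a feasible descent direction. On the graph, the objective equals

$$\Phi=\Psi-V_i+\Pi+\eta\tilde g_{i,\omega}.$$

For each $y\in\Omega\setminus\{v_i\}$, we find a smooth curve in $\Omega$ starting at $y$ along which $\Phi$ has negative right derivative. Since $H$ is convex and locally Lipschitz, the lift of this curve to the graph has a right derivative, which is a descent direction in $T_S$. Put $s=r-10j$.

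*Case 1: $r\le1/2$, or $s\le1$ and $y$ lies in the channel.* For $1/2<r\le10j$, the channel lies in $\{\hat y_1>1/2\}$. For $0\le s\le1$, it lies in $\{\hat y_1>0\}$, because the second turn stays in $\{\hat y_1\ge1/10\}$. Thus $y\in\operatorname{int}\Omega$, and $\Psi$, $V_i$, and $\Pi$ have zero gradient at $y$. By Lemma 8, $\nabla\Phi=\eta\nabla g_{i,\omega}\ne0$.

*Case 2: $1<s\le8$ and $\|\hat y-u\|\le1/m$.* Here $y\in\operatorname{int}\Omega$, $\gamma(r)=u$, and $\nabla\Psi=a'(s)\hat y$.

If $\hat y\ne u$, rotate $y$ toward $u$ at constant radius. Each of $-V_i$, $\Pi$, and $\tilde g_{i,\omega}$ has nonpositive derivative along this curve. If one derivative is negative, we are done. If all three vanish, their formulas give $\nabla V_i=\nabla\Pi=0$ and $\nabla\tilde g_{i,\omega}=\hat y$. Then $\partial_r\Phi=a'(s)+\eta>0$, and we move radially inward.

On the ray $\hat y=u$,

$$\Phi=a(s)-b(s)-\tfrac12(\tfrac12-|s-6|)_+^2+\eta r\,(1-2\xi(s-3)).$$

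Its derivative is at most $-\eta$ on $(1,3]$ and at least $\eta$ on $(6,8]$. On $[3,6)$, the terms without $\eta$ have total derivative bounded above by a negative constant. The full derivative is therefore negative there when $\eta$ is small.

*Case 3: all remaining points.* Near $y$ we have $\tilde g_{i,\omega}=r$ and $V_i=0$. Both inward radial motion and rotation toward $e_1$ stay in $\Omega$.

If $\|y-v_{i'}\|\le1/2$ for some $i'$, then $\partial_r\Psi=1$. Since $\Pi$ is $\frac12$-Lipschitz, inward motion has negative derivative.

Otherwise $\Pi$ vanishes near $y$. If $\hat y_1<1/2$ and $\tilde a(r-10l)>0$ for some $l\in\{m,\dots,2m-1\}$, then $\hat y\ne\pm e_1$, and rotation toward $e_1$ has negative derivative. At every other point $\partial_r\Psi\ge0$, so inward motion has derivative at most $-\eta$.

Thus only $x^*$ can be stationary, and by compactness it is the global minimizer.

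Since $a'(6)=b'(6)$, we have $\nabla f_{i,\omega}(x^*)=(\eta u-v_i,m)$. For $x=(y,z)\in S$, put $e=z-H(y)/m\ge0$. If $\eta\le1/4$, inequality (8) gives

$$\langle\nabla f_{i,\omega}(x^*),x-x^*\rangle\ge me+\tfrac14\|y-v_i\|.$$

The function $H$ is $22m$-Lipschitz on $\Omega$, so $\|x-x^*\|\le e+23\|y-v_i\|$. This proves (N) with $\alpha=1/100$. □

**Theorem 15.** *There are absolute constants $c,C>0$ such that, for all $n\ge3$ and $\kappa\ge1$,*

$$(c\kappa)^{n-1}\le Q_n^{\mathrm N}(\kappa)\le Q_n^{\mathrm W}(\kappa)\le(C\kappa)^{n-1}.$$

*Proof.* The last two inequalities follow from Lemma 3 and Theorem 4.

For the first, use (9) with $x_0=0$ and $R=300m$. The functions $\Psi$ and $V_i$ are supported in $\{r\ge10m\}$. There, the first and second derivatives of $y\mapsto r$ and $y\mapsto m\hat y$ have operator norms bounded by absolute constants. For small $\eta$, we can therefore take $L$ to be an absolute constant. By Lemma 14, $LR/\alpha\le C_0m$ with $C_0$ absolute.

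Near a point outside $Z_i\cup D_{i,\omega}$, the well $V_i$ vanishes, and $\tilde g_{i,\omega}$ equals $g_0$ if $r<\min I$ and equals $r$ otherwise. Lemma 9 applies with $k=1$ and gives

$$Q_n^{\mathrm N}(C_0m)\ge m|U|/4\ge(m/60)^{n-1}.$$

For $\kappa\ge100C_0$, take $m=\lfloor\kappa/C_0\rfloor$. For smaller $\kappa$, decrease $c$ so that the bound follows from $Q_n^{\mathrm N}\ge1$. □

*Remark 16.* The feasible sets of Theorem 12 are described by linear or convex quadratic inequalities satisfying Slater's condition. By [3, Theorem 4], the SQP merit function of that paper vanishes on them exactly at the solutions. The same lower bounds therefore apply to finding a zero of that function.

*Remark 17.* The upper bounds do not count computations with $S$, such as listing the candidates in Theorem 5. The lower bounds concern exact termination. The hard objectives have very small gradients on large regions, so they imply no lower bound for approximate stationarity. We have not determined the order in $\kappa$ when $n=2$ or under (G).
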